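\documentclass[12pt,abstract]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\wl}{\underline{w}}
\newcommand{\wh}{\overline{w}}
\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\overline{v}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Strongly symmetric equilibria of repeated and stochastic zero-sum games with two strategic variables and one alien}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an $n$-player zero-sum game in which $n-1$ players (the rivals) are symmetric. The remaining player (the alien) sets either $t_n$ or a second variable $s_n$. Satoh and Tanaka showed that this choice does not affect the symmetric Nash equilibrium of the one-shot game. We allow repeated games and stochastic games with finitely many states, with compact action sets, continuous data, a common discount factor, observed actions and public randomization. Suppose that under both variables each rival's payoff, including continuation values, is quasi-concave in his own action. For pure strategies we prove the following.
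\begin{enumerate}
\item At every discount factor, the two variables give the same set of payoffs of subgame perfect equilibria in which the rivals act alike after every history.
\item Each stationary equilibrium of this kind has a stationary counterpart under the other variable, with the same payoffs and the same actions of the rivals. If the alien's best reply is unique, the value of $t_n$ is also the same.
\end{enumerate}
The one-shot case of the second result gives the equivalence theorem of Satoh and Tanaka without its quasi-convexity assumption. Examples show that the first result can fail without quasi-concavity, symmetric play, public randomization or common discounting.
\end{abstract}

\begin{description}
\item[Keywords:] partially asymmetric zero-sum game, repeated game, stochastic game, strongly symmetric equilibrium, two strategic variables
\end{description}

\section{Introduction}

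We study a zero-sum game among $n\geq 3$ players. Players $1,\dots,n-1$, the \emph{rivals}, are symmetric and set $t_1,\dots,t_{n-1}$. Player $n$, the \emph{alien}, sets either $t_n$ or another variable $s_n$, for example an output or a price. For $n=3$, \citet[Theorem 1]{st3} proved that the symmetric Nash equilibrium of the one-shot game does not depend on which variable the alien uses. \citet{stn} extended this to any $n$.\footnote{The word ``alien'' is theirs. The fully symmetric one-shot game is treated by \citet{hst}.} Both proofs rest on the minimax theorem of \citet{sion}. They assume that payoffs are quasi-concave in own actions and quasi-convex in the actions of others, and that best replies are single-valued.

We show that the equivalence survives when the game is played over time, with a common discount factor, observed actions and a public random signal. There may be finitely many states, whose transitions may depend on the actions. Action sets are compact, the data are continuous, and strategies are pure. Of the three assumptions above we keep only the first, and only for the rivals. It is required under both variables, and when transitions depend on actions it is imposed on payoffs including continuation values. The results of Section \ref{main} are as follows.
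\begin{enumerate}
\item At every discount factor, the set of payoffs of strongly symmetric subgame perfect equilibria is the same whether the alien sets $t_n$ or $s_n$ (Theorem \ref{t1}).
\item Stationary symmetric equilibria correspond to each other, with the same payoffs and the same actions of the rivals. The value of $t_n$ is preserved too if the alien's best reply is unique, or the rivals' best reply is unique, or the rivals' payoffs are concave in their own actions (Theorem \ref{t2}). This contains the two equivalence theorems cited above.
\item For repeated games, Theorem \ref{t3} describes the payoff set explicitly and gives a connectedness condition under which the public signal is not needed. If the payoff set has more than one point at some discount factor, it also gives a necessary and sufficient condition for equivalence of payoffs and rivals' first-period actions at all discount factors.
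\end{enumerate}

The first result cannot be obtained by applying the one-shot theorem period by period. A repeated game supports profiles that are not one-shot equilibria, and there a rival's gain from deviating does depend on the alien's variable. This is the reason why price setting and quantity setting sustain collusion to different degrees in ordinary oligopoly \citep{den}. Our proof changes the alien's action so that the rivals are deterred as well as before. It then changes the continuation play so that their payoff is restored. Because the game is zero-sum, the second change restores the alien's payoff and incentives as well.

Two tools are borrowed. One is the inequality of \citet{fan}, used as in the theory of continuous decision rules in \citet{aubin}. The other is the recursive description of equilibria by best and worst continuation values, due to \citet{abreu} and \citet{aps86,aps90}, and developed for strongly symmetric equilibria with observed actions by \citet{cl}.\footnote{\citet{cm} study collusion among identical firms that face a more efficient outsider.}

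In Section \ref{ex} we show the following.
\begin{enumerate}
\item In a repeated version of the three-firm oligopoly of \citet{st3}, with a small cost difference, the critical discount factor for the cartel payoff has a closed form common to both variables. The critical discount factors for trigger strategies differ.
\item Theorem \ref{t1} becomes false if we drop quasi-concavity, symmetric play, the public signal or the common discount factor.
\end{enumerate}

Section \ref{model} sets out the model and the lemmas on which these results depend.

\section{The model}\label{model}

There is a finite set $\Omega$ of states. Each rival chooses $t_i$ from a non-empty compact convex subset $T$ of a Hausdorff linear topological space. We write $\bt=(t_1,\dots,t_{n-1})$, and $[x,t]=(x,t,\dots,t)\in T^{n-1}$. The alien's variables $t_n$ and $s_n$ lie in non-empty compact Hausdorff spaces $T_n$ and $S_n$, which need not be convex. They are linked by continuous maps
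\[
s_n=f(\bt,t_n),\qquad t_n=\varphi(\bt,s_n),\qquad\text{with}\quad \varphi(\bt,f(\bt,t_n))=t_n .
\]
We do not require $\varphi(\bt,\cdot)$ to be one-to-one.

The stage payoffs $u_i(\omega,\bt,t_n)$ and the transition probabilities $q(\omega'\mid\omega,\bt,t_n)$ are continuous in the actions, and
\[
u_1+\dots+u_n=0 .
\]
The rivals are symmetric: permuting their actions permutes their payoffs in the same way, and leaves $u_n$, $q$ and $\varphi$ unchanged. Let $M=\max|u_1|$.

We compare two games. In $\Gamma^1$ the alien chooses $t_n$, and in $\Gamma^2$ he chooses $s_n$. To treat them together, put $Z^1=T_n$, $Z^2=S_n$, $\varphi^1(\bt,z)=z$ and $\varphi^2=\varphi$. Thus in $\Gamma^k$ the alien chooses $z\in Z^k$, and $t_n=\varphi^k(\bt,z)$. Throughout, $\{k,j\}=\{1,2\}$. The continuous maps $\tau^{12}=f$ and $\tau^{21}=\varphi$ satisfy
\begin{equation}
\varphi^j(\bt,\tau^{kj}(\bt,z))=\varphi^k(\bt,z),\qquad z\in Z^k. \label{tau}
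\end{equation}

In each period the players observe the state and a public signal, which is uniform on $[0,1]$ and independent of the state and the past. They then act simultaneously, the actions are observed, and the next state is drawn. With a common discount factor $\delta\in[0,1)$, each player maximizes $1-\delta$ times the expected discounted sum of his stage payoffs. A \emph{repeated game} has one state. The \emph{one-shot game} is the repeated game with $\delta=0$.

A strategy is pure. It assigns an action, measurably, to every history of states, signals and actions, whatever the initial state and whether or not the history has positive probability.\footnote{Histories carry the product of the Borel $\sigma$-algebras. By the Stone--Weierstrass theorem, continuous real functions on a finite product of compact Hausdorff spaces are measurable for this $\sigma$-algebra, so payoffs are well defined.} By a \emph{symmetric equilibrium} we always mean a strongly symmetric one, that is, a subgame perfect equilibrium in which all rivals take the same action after every history. In it each rival obtains the same payoff $v$, and the alien obtains $-(n-1)v$. For the initial state $\omega$ define:
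\begin{itemize}
\item $V^k(\omega)$, the set of the rivals' payoffs in symmetric equilibria of $\Gamma^k$, evaluated before the first signal;
\item $E^k(\omega)$, the set of pairs $(t,v)$ such that, in some symmetric equilibrium of $\Gamma^k$ and conditional on some first signal, the rivals begin with $t$ and obtain $v$.
\end{itemize}
We compare these sets and do not assume that they are non-empty.

For $w\in\mathbb{R}^\Omega$ let
\[
U^k_w(\omega,x,t,z)=(1-\delta)u_1(\omega,\mathbf{a})+\delta\sum_{\omega'}q(\omega'\mid\omega,\mathbf{a})\,w(\omega'),
\quad \mathbf{a}=\bigl([x,t],\varphi^k([x,t],z)\bigr).
\]
This is the payoff of a rival with continuation values $w$ who plays $x$, when the other rivals play $t$ and the alien plays $z$. Our convexity assumption for $\Gamma^k$ is the following.
\begin{quote}
\textbf{(Q$^k$)} For all $w\in[-M,M]^\Omega$, $\omega\in\Omega$, $t\in T$ and $z\in Z^k$, the function $U^k_w(\omega,\cdot,t,z)$ is quasi-concave on $T$.
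\end{quote}
If transitions do not depend on actions, as in a repeated game, (Q$^k$) says only that the rival's stage payoff in $\Gamma^k$ is quasi-concave in $x$. It also holds if, for fixed $t$ and $z$, the stage payoff is concave in $x$ and the transition probabilities are affine in $x$.\footnote{\citet{st3} use both (Q$^1$) and (Q$^2$) when they apply Sion's theorem, and the symmetry of $\varphi$ when they pass from Player A to Player B. In their setting $(\bt,t_n)\mapsto(\bt,f(\bt,t_n))$ is a continuous bijection of compact Hausdorff spaces, so $\varphi$ is continuous.}

Define
\[
D^k_w(\omega,t)=\min_{z\in Z^k}\max_{x\in T}U^k_w(\omega,x,t,z),\qquad
m_w(\omega,t)=\min_{z\in Z^k}U^k_w(\omega,t,t,z).
\]
The first is the level to which the alien can hold a rival who deviates from $t$. The second is the level to which he can hold rivals who all play $t$. Both are continuous in $t$, by compactness. The function $m_w$ does not depend on $k$, because $\varphi^k(\bt,\cdot)$ maps $Z^k$ onto $T_n$.

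We use the inequality of \citet{fan} in the following form.

\begin{lemma}\label{l1}
Let $X$ be a non-empty compact convex subset of a Hausdorff linear topological space. Let $F:X\times X\to\mathbb{R}$ be continuous and quasi-concave in its first argument, with $F(x,x)\leq 0$ for all $x$. Then there is $\hat x\in X$ such that $F(x,\hat x)\leq 0$ for all $x\in X$.
\end{lemma}

Seen from $\Gamma^j$, a fixed action of the alien in $\Gamma^k$ is a continuous rule for reacting to a deviating rival. The next lemma applies the known principle that such a rule does not help a minimizer against a quasi-concave maximizer; compare \citet{aubin}.

\begin{lemma}\label{l2}
Assume \textup{(Q$^j$)}. Fix $w\in[-M,M]^\Omega$, $\omega$, $t$ and $z\in Z^k$, and put $\sigma(x)=\tau^{kj}([x,t],z)$. Then there is $\hat x\in T$ such that
\begin{equation}
\max_{x\in T}U^j_w(\omega,x,t,\sigma(\hat x))=U^k_w(\omega,\hat x,t,z). \label{fix}
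\end{equation}
Consequently $D^j_w(\omega,t)\leq D^k_w(\omega,t)$.
\end{lemma}

\begin{proof}
The function
\[
F(x,x')=U^j_w(\omega,x,t,\sigma(x'))-U^j_w(\omega,x',t,\sigma(x'))
\]
is continuous, quasi-concave in $x$, and zero when $x=x'$. By Lemma \ref{l1} some $\hat x$ maximizes $U^j_w(\omega,\cdot,t,\sigma(\hat x))$. By (\ref{tau}),
\begin{equation}
U^j_w(\omega,x,t,\sigma(x))=U^k_w(\omega,x,t,z)\quad\text{for all }x\in T. \label{diag}
\end{equation}
Taking $x=\hat x$ gives (\ref{fix}). The left side of (\ref{fix}) is at least $D^j_w(\omega,t)$, and the right side is at most $\max_x U^k_w(\omega,x,t,z)$. Minimizing over $z$ completes the proof.
\end{proof}

Let $\wl\leq\wh$ be vectors in $\mathbb{R}^\Omega$. Call a triple $(\omega,t,v)$ \emph{admissible} for $(\wl,\wh)$ in $\Gamma^k$ if
\begin{equation}
D^k_{\wl}(\omega,t)\leq v\leq m_{\wh}(\omega,t). \label{adm}
\end{equation}
Call $(\wl,\wh)$ \emph{sustainable} in $\Gamma^k$ if for every $\omega$ there are $t^L(\omega),t^H(\omega)\in T$ such that $(\omega,t^L(\omega),\wl(\omega))$ and $(\omega,t^H(\omega),\wh(\omega))$ are admissible.

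Condition (\ref{adm}) mentions neither the alien's action nor the continuation values on the equilibrium path. The next lemma shows that in a zero-sum game it nevertheless describes the equilibria completely. Quasi-concavity is not needed for this.

\begin{lemma}\label{l3}
\begin{enumerate}
\item If $(\wl,\wh)$ is sustainable in $\Gamma^k$ and $(\omega,t,v)$ is admissible for it, then $(t,v)\in E^k(\omega)$.
\item Suppose that $\Gamma^k$ has a symmetric equilibrium. Let $\vl^k(\omega)=\inf V^k(\omega)$ and $\vh^k(\omega)=\sup V^k(\omega)$. Then $(\vl^k,\vh^k)$ is sustainable in $\Gamma^k$, $V^k(\omega)=[\vl^k(\omega),\vh^k(\omega)]$, and
\begin{equation}
E^k(\omega)=\bigl\{(t,v): D^k_{\vl^k}(\omega,t)\leq v\leq m_{\vh^k}(\omega,t)\bigr\}. \label{char}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\begin{enumerate}
\item Take any admissible triple $(\omega,t,v)$, and let $z$ attain the minimum defining $D^k_{\wl}(\omega,t)$. Then
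\begin{equation}
U^k_{\wl}(\omega,x,t,z)\leq v\leq U^k_{\wh}(\omega,t,t,z')\quad\text{for all }x\in T,\ z'\in Z^k. \label{ic}
\end{equation}
Putting $x=t$ and $z'=z$, we find $\theta\in[0,1]$ with
\begin{equation}
v=(1-\theta)U^k_{\wl}(\omega,t,t,z)+\theta\, U^k_{\wh}(\omega,t,t,z). \label{pk}
\end{equation}
Associate with the triple the following \emph{plan} for one period. The rivals play $t$ and the alien plays $z$. If nobody deviates, the next signal selects regime $H$ with probability $\theta$ and regime $L$ otherwise. If the alien alone deviates, the next regime is $H$. In all other cases it is $L$.

In regime $L$ at state $\omega'$ use the plan of $(\omega',t^L(\omega'),\wl(\omega'))$. In regime $H$ use the plan of $(\omega',t^H(\omega'),\wh(\omega'))$. In the first period use the plan of the given triple if the state is $\omega$, and regime $L$ otherwise. This defines a profile in which the rivals always act alike.

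The rivals' payoffs in the two regimes solve a linear recursion, which is a contraction with modulus $\delta$ in the supremum norm. By (\ref{pk}), $(\wl,\wh)$ solves the same recursion. Hence these payoffs are $\wl$ and $\wh$, and each plan yields the value $v$ of its triple.

Consider a deviation from a plan in a single period. A rival who plays $x\neq t$ obtains $U^k_{\wl}(\omega,x,t,z)$, which is at most $v$ by (\ref{ic}). If the alien plays $z'\neq z$, every rival obtains $U^k_{\wh}(\omega,t,t,z')$. Since the game is zero-sum, the alien then obtains
\[
-(n-1)U^k_{\wh}(\omega,t,t,z')\leq-(n-1)v .
\]
Payoffs are bounded and discounted, so the one-shot deviation principle shows that the profile is subgame perfect.

\item Let $A(\omega)$ be the right side of (\ref{char}). Take $(t,v)\in E^k(\omega)$, and let $z$ be the alien's first action in the corresponding equilibrium. Whatever happens in the first period, the continuation is a symmetric equilibrium. So the rivals' continuation payoff at $\omega'$ lies between $\vl^k(\omega')$ and $\vh^k(\omega')$.

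A rival who plays $x$ and conforms afterwards therefore obtains at least $U^k_{\vl^k}(\omega,x,t,z)$. Hence $v\geq D^k_{\vl^k}(\omega,t)$. An alien who plays $z'$ and conforms afterwards obtains at least $-(n-1)U^k_{\vh^k}(\omega,t,t,z')$. Hence $v\leq m_{\vh^k}(\omega,t)$. Thus $E^k(\omega)\subset A(\omega)$.

If $(t,v)\in E^k(\omega)$, then $v\in V^k(\omega)$, since the players may behave as if the first signal had taken a fixed value. Conversely, every element of $V^k(\omega)$ is an average of such numbers $v$. So the infimum and supremum of $v$ over $E^k(\omega)$ are $\vl^k(\omega)$ and $\vh^k(\omega)$. The set $A(\omega)$ is compact, so its projection on the $v$-axis contains both numbers. This means that $(\vl^k,\vh^k)$ is sustainable, and Part 1 gives $A(\omega)\subset E^k(\omega)$.

Finally, using the first signal to choose between the regimes $L$ and $H$ yields every payoff in $[\vl^k(\omega),\vh^k(\omega)]$. \qedhere
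\end{enumerate}
\end{proof}

\section{The main results}\label{main}

\begin{theorem}\label{t1}
Let $\delta\in[0,1)$ be arbitrary. If \textup{(Q$^j$)} holds, then $E^k(\omega)\subset E^j(\omega)$ and $V^k(\omega)\subset V^j(\omega)$ for every $\omega$. If \textup{(Q$^1$)} and \textup{(Q$^2$)} both hold, then
\[
V^1(\omega)=V^2(\omega)\quad\text{and}\quad E^1(\omega)=E^2(\omega)\qquad\text{for every }\omega .
\]
In that case every payoff in this set is attained in both games by symmetric equilibria with two regimes, in which the rivals' action in each regime and state is the same in the two games.
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Assume (Q$^j$). If $\Gamma^k$ has no symmetric equilibrium, the inclusions are trivial. Otherwise consider $(\vl^k,\vh^k)$, whose entries lie in $[-M,M]$. By Lemma \ref{l2},
\[
D^j_{\vl^k}(\omega,t)\leq D^k_{\vl^k}(\omega,t),
\]
and $m_{\vh^k}$ is common to the two games. So every triple that is admissible for $(\vl^k,\vh^k)$ in $\Gamma^k$ is admissible for it in $\Gamma^j$.

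\item By Part 2 of Lemma \ref{l3}, this pair is sustainable in $\Gamma^k$. By Step 1 it is sustainable in $\Gamma^j$, with the same $t^L$ and $t^H$. Now (\ref{char}) and Part 1 of Lemma \ref{l3}, applied to $\Gamma^j$, give $E^k(\omega)\subset E^j(\omega)$. In particular the interval $V^j(\omega)$ contains $\vl^k(\omega)$ and $\vh^k(\omega)$, and so it contains $V^k(\omega)$.

\item If both assumptions hold, the inclusions hold in both directions. The regimes built from the common $t^L$ and $t^H$, with the first signal choosing between them, give the last assertion. \qedhere
\end{enumerate}
\end{proof}

Under (Q$^1$) and (Q$^2$) the same sets arise if the alien may pick his variable anew in each period, at the same time as its level. To see this, replace $S_n$ by the disjoint union of $T_n$ and $S_n$, let $\varphi$ equal $\varphi^1$ and $\varphi^2$ on the two parts, and apply Theorem \ref{t1}.

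A profile is \emph{stationary} if actions depend only on the current state. For stationary equilibria we can say more.

\begin{theorem}\label{t2}
Assume \textup{(Q$^j$)}. Let $(t(\omega),z(\omega))_{\omega\in\Omega}$ be a stationary symmetric equilibrium of $\Gamma^k$, in which the rivals' payoffs are $v\in\mathbb{R}^\Omega$. Then $\Gamma^j$ has a stationary symmetric equilibrium with the same $t(\omega)$ and $v(\omega)$ at every state. It can be chosen to have the same values of $t_n$ as well, provided that at each state at least one of the following holds.
\begin{enumerate}
\item[(a)] $U^1_v(\omega,t(\omega),t(\omega),\cdot)$ has only one minimizer in $T_n$.
\item[(b)] $U^k_v(\omega,\cdot,t(\omega),z(\omega))$ has only one maximizer in $T$.
\item[(c)] $U^j_v(\omega,\cdot,t(\omega),z')$ is concave for every $z'\in Z^j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item A stationary symmetric profile is an equilibrium of $\Gamma^k$ with payoffs $v$ if and only if
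\begin{equation}
\max_{x\in T}U^k_v(\omega,x,t(\omega),z(\omega))\leq v(\omega)\leq m_v(\omega,t(\omega))\quad\text{for all }\omega. \label{stat}
\end{equation}
Indeed, (\ref{stat}) forces $v(\omega)=U^k_v(\omega,t(\omega),t(\omega),z(\omega))$, so that $v$ is the payoff vector of the profile. For this vector, the two inequalities say that no rival and no alien gains from a one-shot deviation. The same criterion applies to $\Gamma^j$.

\item Fix $\omega$, and write $t=t(\omega)$, $z=z(\omega)$ and $W(x,z')=U^j_v(\omega,x,t,z')$. Let $\sigma$ and $\hat x$ be as in Lemma \ref{l2} with $w=v$. By (\ref{diag}) and (\ref{stat}),
\begin{equation}
W(x,\sigma(x))\leq v(\omega)\leq W(t,z')\quad\text{for all }x\in T,\ z'\in Z^j. \label{two}
\end{equation}
Together with (\ref{fix}) this gives
\begin{equation}
v(\omega)\leq W(t,\sigma(\hat x))\leq\max_x W(x,\sigma(\hat x))=U^k_v(\omega,\hat x,t,z)\leq v(\omega). \label{chain}
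\end{equation}
So all these terms are equal, and $(t,\sigma(\hat x))$ satisfies (\ref{stat}) in $\Gamma^j$ at $\omega$. Doing this at every state proves the first assertion.

\item Under (a), $\varphi^j([t,t],\sigma(\hat x))$ and $\varphi^k([t,t],z)$ both minimize $U^1_v(\omega,t,t,\cdot)$, so they coincide. Under (b), (\ref{chain}) gives $\hat x=t$, and by (\ref{tau}) the action $\sigma(t)$ yields the original $t_n$.

Under (c) we show that $\sigma(t)$ may be used in place of $\sigma(\hat x)$. Suppose that $W(x,\sigma(t))>v(\omega)$ for some $x$, and put $x_\varepsilon=(1-\varepsilon)t+\varepsilon x$. By continuity, $W(x,\sigma(x_\varepsilon))>v(\omega)$ for small $\varepsilon>0$. Concavity and the second inequality in (\ref{two}) give
\[
W(x_\varepsilon,\sigma(x_\varepsilon))\geq(1-\varepsilon)W(t,\sigma(x_\varepsilon))+\varepsilon W(x,\sigma(x_\varepsilon))>v(\omega).
\]
This contradicts the first inequality in (\ref{two}). Hence $(t,\sigma(t))$ satisfies (\ref{stat}) in $\Gamma^j$ at $\omega$. \qedhere
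\end{enumerate}
\end{proof}

In the one-shot game, (a) is among the assumptions of \citet{st3,stn}. So Theorem \ref{t2} contains the equivalence stated as Theorem 1 in each of those papers, and shows that quasi-convexity and the other single-valuedness assumptions are not needed for it. The names of the variables play no role in our proofs. Exchanging them extends in the same way Theorem 2 of those papers, where the rivals set $s_i$.

We now turn to repeated games and omit $\omega$. Let $D^k(t)$ and $m(t)$ denote the functions of Section \ref{model} for the one-shot game, and put $G^k=D^k-m\geq 0$. Then (\ref{adm}) reads
\begin{equation}
(1-\delta)D^k(t)+\delta\wl\leq v\leq(1-\delta)m(t)+\delta\wh. \label{rep}
\end{equation}

\begin{theorem}\label{t3}
Consider a repeated game, without assuming quasi-concavity.
\begin{enumerate}
\item Suppose that $\Gamma^k$ has a symmetric equilibrium. Let $\Delta^k$ be the largest value of $m(t)-D^k(t')$ over the pairs $t,t'\in T$ with
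\begin{equation}
(1-\delta)\max\{G^k(t),G^k(t')\}\leq\delta\bigl(m(t)-D^k(t')\bigr), \label{pair}
\end{equation}
and let $K^k=\{t\in T:(1-\delta)G^k(t)\leq\delta\Delta^k\}$. Then $V^k$ has length $\Delta^k$, and
\[
V^k=\Bigl[\min_{K^k}D^k,\ \max_{K^k}m\Bigr].
\]
\item If in addition $K^k$ is connected, every payoff in $V^k$ is attained by a symmetric equilibrium that does not use the public signal.
\item Suppose that $V^1$ has more than one point for some discount factor. Then $E^1=E^2$ for all $\delta\in[0,1)$ if and only if $D^1=D^2$ on $T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We omit $k$ in the first two parts.
\begin{enumerate}
\item Let $K'=\{t:(1-\delta)G(t)\leq\delta(\vh-\vl)\}$. This is the set of $t$ for which some $v$ satisfies (\ref{rep}) with $(\wl,\wh)=(\vl,\vh)$. By Lemma \ref{l3},
\[
\vh=(1-\delta)\max_{K'}m+\delta\vh,\qquad \vl=(1-\delta)\min_{K'}D+\delta\vl .
\]
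So $\vh=\max_{K'}m$ and $\vl=\min_{K'}D$. A maximizer $t$ and a minimizer $t'$ satisfy (\ref{pair}), with $m(t)-D(t')=\vh-\vl$.

Conversely, let $t,t'$ satisfy (\ref{pair}) and $m(t)\geq D(t')$. Put $(\wl,\wh)=(D(t'),m(t))$. Then $(t,\wh)$ and $(t',\wl)$ satisfy (\ref{rep}): in each case one inequality is an identity, and the other follows from (\ref{pair}). So $(\wl,\wh)$ is sustainable, and Lemma \ref{l3} gives $m(t)-D(t')\leq\vh-\vl$. Hence $\Delta=\vh-\vl$ and $K=K'$.

\item By (\ref{char}), $E$ is a continuous image of $K\times[0,1]$, so it is connected. Its projection on the $v$-axis is therefore all of $[\vl,\vh]$. Thus every $v\in[\vl,\vh]$ has a plan as in the proof of Lemma \ref{l3}. Introduce one regime for each such $v$, and replace the lottery in its plan by a sure move to the regime $(1-\theta)\vl+\theta\vh$. The payoff recursion and the incentive constraints are verified as before. From a given start only countably many regimes can be reached, so the strategies are measurable.

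\item If $D^1=D^2$, admissibility means the same in both games, and Lemma \ref{l3} gives $E^1=E^2$.

For the converse, suppose that $\Delta^1>0$ at $\delta_0$. A pair attaining this value satisfies (\ref{pair}) at every $\delta\geq\delta_0$. By the proof of Part 1, symmetric equilibria exist at all such $\delta$, and $\Delta^1$ is bounded away from zero. Since $G^1$ is bounded, $K^1=T$ for some $\delta<1$. Fix this $\delta$. If $E^1=E^2$, then $\vl^1=\vl^2$, and for each $t\in T$ the common section of $E^1$ and $E^2$ at $t$ is non-empty. Its left end point is $(1-\delta)D^k(t)+\delta\vl^k$ for both $k$. Hence $D^1(t)=D^2(t)$. \qedhere
\end{enumerate}
\end{proof}

Under (Q$^1$) and (Q$^2$), Lemma \ref{l2} gives $D^1=D^2$, and so $K^1=K^2$. If this set is connected, the two repeated games have the same symmetric equilibrium payoffs even without a public signal.

\section{Various examples}\label{ex}

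All examples have two rivals, A and B, and an alien, C. Given a function $u(x,t,y)$, the stage payoffs are
\[
u_A=u(t_A,t_B,t_C),\qquad u_B=u(t_B,t_A,t_C),\qquad u_C=-u_A-u_B .
\]

\subsection*{Relative profit maximization}

We repeat the oligopoly of \citet{st3} infinitely often. Firm $i$ produces $t_i$ at marginal cost $c_i$, and its price is $a-t_i-b\sum_{i'\neq i}t_{i'}$, where $0<b<1$. Its stage payoff is its profit minus the average profit of the other two firms. Let $c_A=c_B\neq c_C$, $\alpha=a-c_A$ and $\gamma=a-c_C>0$. Then
\[
u(x,t,y)=\alpha x-x^2-\frac b2x(t+y)-\frac\alpha2t+\frac{t^2}2+bty-\frac\gamma2y+\frac{y^2}2 .
\]
Take $T=[0,\gamma/(2b)]$ and $T_C=[0,\gamma]$. For given $b$ and $\gamma$, we assume that $|c_A-c_C|$ is small enough for the optimizers below to be feasible. There are two patterns.
\begin{enumerate}
\item Pattern 1: Firm C sets its output. Since $u_{xx}=-2$, (Q$^1$) holds.
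\item Pattern 2: Firm C sets a price $s_C$ in the range of $f=a-t_C-b(t_A+t_B)$. Its output is the point of $T_C$ nearest to $a-s_C-b(t_A+t_B)$. If a bound on output binds, the price adjusts to clear the market.

For fixed $t$ and $s_C$, Firm A's payoff has second derivative $-2(1-b^2)$ in $x$ where $0<y<\gamma$, and $-2$ where a bound binds. The derivative $u_y=y-\gamma/2-bx/2+bt$ is positive at $y=\gamma$ and non-positive at $y=0$. So the slope in $x$ does not rise at either kink. The payoff is therefore concave, and (Q$^2$) holds.
\end{enumerate}
By Theorem \ref{t1}, the two patterns have the same set $V$ at every $\delta$. We compute it from Pattern 1. Put
\[
t^*=\frac{4\alpha-b\gamma}{(4-b)(2+b)},\quad t^c=\frac{2\alpha+b\gamma}{(2+b)^2},\quad
\kappa=\frac{(4-b)^2}{8+b^2},\quad \mu=\frac{(2+b)^2}{8}(t^c-t^*)^2 .
\]
Here $1<\kappa<2$, and $\mu>0$ because $t^c-t^*=6b(c_A-c_C)/((2+b)^2(4-b))$.

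The minimum of $u(t,t,\cdot)$ is at $y=(\gamma-bt)/2$. The saddle point of $u(\cdot,t,\cdot)$ is
\[
x^\circ=\frac{4\alpha-b\gamma-2b(1-b)t}{8+b^2},\qquad y^\circ=\frac\gamma2+\frac b2x^\circ-bt .
\]
It is feasible for all $t\in T$ when $\alpha$ is near $\gamma$, and $D(t)=u(x^\circ,t,y^\circ)$. Writing $t=t^*+r(t^c-t^*)$ and $v^*=m(t^*)$, we obtain
\[
m=v^*+\mu(2r-r^2),\qquad G=\mu\kappa r^2,\qquad D=v^*+\mu\bigl(2r+(\kappa-1)r^2\bigr).
\]
Thus $t^*$ is the one-shot equilibrium output, with payoff $v^*$. The output $t^c$ maximizes $m$, and we call $m(t^c)=v^*+\mu$ the cartel payoff.

Let $\delta>0$. The set $K$ has the form $\{t\in T:|r|\leq\rho\}$, where $(1-\delta)\mu\kappa\rho^2=\delta\Delta$. It is an interval, so no public signal is needed. By Theorem \ref{t3}, $\Delta=\mu\Phi(\rho)$, where
\[
\Phi(\rho)=\max_{|r|\leq\rho}(2r-r^2)-\min_{|r|\leq\rho}\bigl(2r+(\kappa-1)r^2\bigr).
\]
Hence $(1-\delta)\kappa\rho^2=\delta\Phi(\rho)$. The function $\Phi$ is concave and non-decreasing, and it equals $4\rho-\kappa\rho^2$ for $\rho\leq1$. So $\Phi(\rho)/\rho^2$ decreases strictly from $\infty$ to $0$, and the equation has exactly one positive root, which increases with $\delta$. The optimizers at that root satisfy (\ref{pair}). Thus $\Delta>0$, and $\rho$ is the positive root. For $\delta\leq\kappa/4$ we get $\rho=4\delta/\kappa$ and
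\[
V=\bigl[v^*-\mu\bigl(2\rho-(\kappa-1)\rho^2\bigr),\ v^*+\mu(2\rho-\rho^2)\bigr].
\]
In either pattern, the cartel payoff belongs to $V$ if and only if $\rho\geq 1$, that is,
\begin{equation}
\delta\geq\frac{(4-b)^2}{4(8+b^2)}. \label{crit}
\end{equation}

Particular strategies are not equivalent. Consider the trigger strategies in which A and B produce $t^c$, C plays its one-shot best reply, and a deviation by A or B is followed by the one-shot equilibrium for ever. The largest one-period gain from a deviation is $\mu(4-b)^2/8$ in Pattern 1, and $\mu(4-b)^2/(8(1-b^2))$ in Pattern 2. The loss in each later period is $\mu$. So these strategies form an equilibrium if and only if
\[
\delta\geq\frac{(4-b)^2}{(4-b)^2+8}\ \ \text{(Pattern 1)},\qquad
\delta\geq\frac{(4-b)^2}{(4-b)^2+8(1-b^2)}\ \ \text{(Pattern 2)}.
\]
For $b=1/2$ these thresholds are $49/81$ and $49/73$, while (\ref{crit}) is $49/132$.

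The alien's output cannot be preserved in Theorem \ref{t1} either. Let $0<\delta\leq\kappa/4$. The payoff $\vh$ requires the first output $t$ to have $r=\rho$, and then $\vh=(1-\delta)D(t)+\delta\vl$. So C must hold a deviating rival's stage payoff to $D(t)$, which means that its output must be $y^\circ$ if A deviates to $x^\circ$. On the equilibrium path C therefore produces $y^\circ$ in Pattern 1 and $y^\circ+b(x^\circ-t)$ in Pattern 2. These differ, because $x^\circ=t$ only at $t=t^*$.

\subsection*{The role of the assumptions}

Let $T=[0,1]$, $T_C=[-1,1]$ and $S_C=[-5,5]$. For a constant $\lambda$ with $|\lambda|\leq2$, let $f=t_C-\lambda(t_A+t_B)$, and let $\varphi$ be the point of $T_C$ nearest to $s_C+\lambda(t_A+t_B)$. The first three examples are one-shot games.

\begin{enumerate}
\item \emph{Quasi-concavity.} Let $u=y^2-x^2$ and $\lambda=2$. Then (Q$^1$) holds, and $E^1=\{(0,0)\}$. By Theorem \ref{t1}, a symmetric equilibrium of $\Gamma^2$ would have $t=0$, and hence $s_C=0$. But A then gains $3/4$ by playing $1/2$. So $E^2$ is empty.

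\item \emph{Symmetric play.} Let $u=(x-t)y+t+y^2$ and $\lambda=-1/2$. In $\Gamma^1$, A's payoff is linear in $x$. In $\Gamma^2$ its second derivative is $-1/2$ or $0$, and its slope falls at each kink. So (Q$^1$) and (Q$^2$) hold. Since $u_C=-t_A-t_B-2t_C^2$, every pure Nash equilibrium has $t_C=0$.

In $\Gamma^1$ every $(t_A,t_B,0)$ is a Nash equilibrium, in which A obtains $t_B$ and B obtains $t_A$. In $\Gamma^2$ a deviation by A to $x$ leads to $y=(t_A-x)/2$, and is profitable if $x$ lies strictly between $t_A$ and $t_B$. So the pure equilibrium payoffs with $u_A\neq u_B$ are lost.

\item \emph{Conditions (a)--(c).} Let $u=\max\{y,0\}$ and $\lambda=1$. A's payoff is monotone in $x$ in both games, so (Q$^1$) and (Q$^2$) hold. The outcome $(0,0,0)$ is an equilibrium of $\Gamma^1$. In $\Gamma^2$ it requires $s_C=0$, and A then gains by raising $x$. Thus the last assertion of Theorem \ref{t2} needs an additional condition.

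\item \emph{The public signal and common discounting.} Let $\delta=1/2$ and $\lambda=1/2$. The state moves from $1$ to $2$ to $3$, and then stays at $3$. Let $u=2(2t-x^2+y^2)$ in state $1$, $u=4xt$ in state $2$, and $u=0$ in state $3$. A's stage payoffs are concave in $x$ in both games, by the same check of second derivatives and kinks.

In state $2$ the rivals must both play $0$ or both play $1$. So their payoff from state $1$ is $2t-t^2+y^2+w$, where $w\in\{0,1\}$ without the signal and $w\in[0,1]$ with it. In $\Gamma^1$ the payoff $2$ is attained without the signal: take $t=1$ and $y=0$, followed by $w=0$ if a rival has deviated and by $w=1$ otherwise.

In $\Gamma^2$, C can always bring about $y=0$, so the payoff $2$ requires $t=1$. A deviation by A to $0$ yields at least $2+\varphi(0,1,s_C)^2$, so $s_C=-1/2$. Then $y=1/2$ on the path, and $w=3/4$. This is impossible without the signal. If C's discount factor is changed to $0$, he must choose $y=0$ in state $1$. The payoff $2$ is then still attained in $\Gamma^1$, but it is not attained in $\Gamma^2$ even with the signal.
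\end{enumerate}

\section{Concluding Remarks}

In a zero-sum game with one alien, the alien's variable affects strongly symmetric equilibrium payoffs only through the level to which he can hold a deviating rival. When the rivals' payoffs are quasi-concave under both variables, this level is the same. With public randomization the equivalence therefore holds at every discount factor, although the supporting strategies may differ. Our arguments use pure strategies and observed actions. We have not treated private randomization or imperfect monitoring.

\end{document}
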